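# Exactly Strategyproof Alignment from Finite Samples under Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An aligned model is trained on some queries and then decides others, so an annotator may prefer a false label that generalizes in her favor. We show that this incentive can be removed exactly when utilities are linear in $k$ known features.

Suppose each of $N\ge4$ annotators privately answers one query, drawn independently from an unknown deployment distribution. We give a learner, running in expected polynomial time, under which honest labeling is a dominant strategy for every such distribution. Its expected impact equals that of following a random annotator, except that an $O(k\log^3N/N)$ share of decisions is replaced by a default that ignores the labels. For binary queries, this benchmark is the impact of RLHF with infinite data. For $k\ge2$, the rate is optimal up to the logarithmic factor.

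For binary queries, we also allow any number of annotators who all see the same $m$ training queries. Given $m-1$ hidden unlabeled queries and unrestricted computation, exact strategyproofness then costs $O(\sqrt{k/m}\log m)$.

Both learners look at the deployment query before fitting. The usual order of operations cannot work: for $k\ge2$, if a learner deploys a linear reward fitted in advance and is strategyproof for every distribution, then the reward's expected ranking of each pair is independent of the labels.

## 1 Introduction

Alignment from human feedback collects judgments on a sample of queries and builds a model that decides all other queries unaided. When annotators disagree about how the model should behave, each has a reason to ask how her labels will generalize, and to answer accordingly.

Wojtowicz, Si, Doshi-Velez, and Procaccia (2026) showed that, under linear utilities, a model's welfare consequences are captured by its *impact*, the expected feature vector of its choices. They proved that reinforcement learning from human feedback (RLHF), trained on the entire deployment distribution, has the same impact as handing each query to a random annotator. With deterministic labels it is therefore strategyproof. Their analysis sets estimation aside, and they list knowledge of the query distribution as a limitation. Kleine Buening et al. (2025) do treat finite samples, and obtain approximate strategyproofness.

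An approximate guarantee is weak in a large pool. Each annotator's total influence is small, so her gain from lying can be small even when lying is her best option. This leaves a basic question: can a learner generalize from finitely many labels, without knowing the query distribution, and still be exactly strategyproof?

The requirement is rigid. A label on a binary query must move the expected deployed impact exactly along that query's feature difference. Any sideways component makes lying profitable for some annotator who is nearly indifferent on the query. We meet the requirement through a conservation law:

> *Every query in a sample can be answered without its own label, in such a way that the answers have exactly the same total impact as the labels, once a small set of labels chosen in advance is ignored and the others are slightly discounted.*

A fresh query is exchangeable with the training queries, so this law carries over to deployment.

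**Contributions:** All results assume utilities linear in $k$ known features and independent queries from the deployment distribution. Welfare is measured in expectation over the sample.

- Theorem 1 in Section 4 is the main result. With one private query per annotator, it gives an efficient, exactly strategyproof learner with loss $O(k\log^3N/N)$ against the random-labeler protocol. Queries may have any finite number of responses. Theorem 2 is the conservation law behind it.
- Section 5 treats binary queries that all annotators see. Every voting-by-issues rule can be learned with exact incentives, using hidden unlabeled data and unrestricted computation (Theorem 3).
- Section 6 gives converses for private queries. When the distribution is spread over many nonparallel binary queries, weighted random-labeler protocols are essentially the only attainable targets. For $k\ge2$, a loss of order $\min\{1,k/N\}$ is unavoidable (Theorem 4), and linear reward models fitted in advance cannot learn rankings under exact incentives (Theorem 5).

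## 2 Related Work

**Strategyproof Alignment.** The impact representation and the voting-by-issues family come from Wojtowicz et al. (2026). We obtain finite-sample, distribution-free counterparts of their Theorem 2 and Proposition 4. Kleine Buening et al. (2025) give an approximately strategyproof learner whose error depends on data coverage, assuming that the feasible impacts form a box. They also show that strategyproofness rules out approaching the utilitarian optimum in the worst case. Our benchmark is different, so there is no conflict. Sun et al. (2024) use payments. Hao and Duan (2026) obtain truthfulness in Bayesian equilibrium for scalar feedback aggregated prompt by prompt.

**Incentives in Learning.** Dekel, Fischer, and Procaccia (2010) and Meir, Procaccia, and Rosenschein (2012) study agents who care about loss over a distribution of inputs. When that distribution is only sampled, they work mainly with approximate incentives. In strategyproof linear regression (Chen et al., 2018; Huang et al., 2026), agents care about the fit at their own points, so generalization does not enter their incentives.

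**Techniques.** Several ingredients are borrowed.

- The passage from leave-one-out prediction to learning follows Haussler, Littlestone, and Warmuth (1994).
- Correcting residuals on fresh data resembles multicalibration boosting (Hébert-Johnson et al., 2018) and cross-fitting (Chernozhukov et al., 2018).
- Our layers are volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), peeled repeatedly as Koutis (2014) does for graphs.
- Lemma 2 adapts the contraction argument used for $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015).
- Dughmi et al. (2017) introduced Bernoulli factories as a way to make incentive guarantees exact.

Dereziński and Warmuth (2018) obtain exactly unbiased least squares from a subsample, with unconstrained predictions. The difficulty here is to be exactly unbiased while every prediction remains a feasible lottery.

## 3 Preliminaries

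### 3.1 Queries, Impact, and Welfare

A query $z$ is a finite nonempty set $A_z\subset\mathbb R^k$, the feature vectors of its candidate responses. Agent $n$ has utility $\theta_n^\top a$ for response $a$. A lottery over $A_z$ affects welfare only through its mean, which lies in $K_z=\operatorname{conv}A_z$. Translating a query changes no comparison, so we write a *binary* query as $A_z=\{\pm\alpha_z/2\}$ with $\alpha_z\ne0$.

Queries are drawn from a finitely supported distribution $q$. The size of its support enters none of our upper bounds. The *impact* $\psi$ of a policy is the expected feature vector of its choice under $q$, and agent $n$'s welfare is $\theta_n^\top\psi$. We measure welfare losses against the utility range
$$\operatorname{rng}_q(\theta)=\max_{z\in\operatorname{supp}q}\ \max_{a,a'\in A_z}\theta^\top(a-a').$$

### 3.2 Learners and Incentives

Each of $N$ annotators receives an independent query from $q$ and selects one response. She may know $q$ and the others' strategies, but she does not see their queries or the learner's coins. A strategy assigns a lottery to every query, and $s_n(z)\in K_z$ denotes the mean of annotator $n$'s lottery. Strategies need not come from any linear preference. A strategy is *honest* if it always selects a utility-maximizing response.

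**Definition 1.** A **learner** receives the $N$ answered queries and a deployment query, and selects a response to the latter, possibly at random. It is not told $q$. Its **expected impact** $\bar\mu_q(s)$ is the mean of that response over the training data, its own coins, and a fresh query from $q$.

**Definition 2.** A learner is **strategyproof** if, for every $q$, every $n$, every $\theta_n$, and all strategies of the others, each honest strategy maximizes $\theta_n^\top\bar\mu_q(s)$.

Welfare is additive over the query an annotator receives, so honesty remains optimal after she has seen it.

Our benchmark is the *random-labeler impact*
$$\psi_q^{\mathrm{RL}}(s)=\mathbb E_{z\sim q}[\bar s(z)],\qquad \bar s(z)=\frac1N\sum_n s_n(z).$$
For binary queries, Proposition 4 of Wojtowicz et al. (2026) shows that this is the impact of the Bradley–Terry–Luce policy at any stationary point of the infinite-data RLHF objective, with annotators weighted equally. Our proofs do not use that result.

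## 4 Framework: An Exact Impact Identity for Finite Samples

**Theorem 1.** *There is an absolute constant $C$ and, for all $k\ge1$ and $N\ge4$, a learner in the model of Section 3 with the following properties.*

1. *For every $q$ there are weights $c_q(z)\in[0,1]$ and defaults $d_q(z)\in K_z$, independent of the strategies, such that for all strategies*
$$\bar\mu_q(s)=\mathbb E_{z\sim q}\big[c_q(z)\,\bar s(z)+(1-c_q(z))\,d_q(z)\big].\tag{1}$$
2. *The default is rare: $\mathbb E_{z\sim q}[1-c_q(z)]\le\varepsilon_N:=Ck\log^3N/N$.*
3. *The learner is strategyproof.*
4. *When responses are listed explicitly with rational features, each decision takes expected polynomial time.*

Identity (1) has no error term. In expected impact, the learner behaves like a protocol that consults a random annotator on almost every deployment query, including queries that nobody labeled.

**Corollary 1.** *For the learner of Theorem 1:*

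1. *For all strategies and all $\theta$,* $\;|\theta^\top(\bar\mu_q(s)-\psi_q^{\mathrm{RL}}(s))|\le\varepsilon_N\operatorname{rng}_q(\theta)$.
2. *Suppose the annotators are replaced by disjoint panels. Each panel sees only its own query and answers it by a rule that is strategyproof on that query alone, such as majority vote on a binary query. Then honesty is dominant for every panelist.*

### 4.1 Leave-One-Out Conservation of Impact

Theorem 1 follows from a statement about a fixed list of queries. Write $K_i=K_{z_i}$ and $L=\lceil\log_2N\rceil$.

**Theorem 2.** *Given $N\ge4$ queries $z_1,\dots,z_N$, there are a set $R\subseteq[N]$ of size $O(k\log^3N)$, points $d_i\in K_i$, and maps $t_i:\prod_{j\ne i}K_j\to K_i$ such that, for all labels $y\in\prod_iK_i$,*
$$\sum_{i=1}^N t_i(y_{-i})=\sum_{i=1}^N\big[c_iy_i+(1-c_i)d_i\big],\qquad c_i=\begin{cases}0&i\in R,\\1-2^{-L}&i\notin R.\end{cases}\tag{2}$$
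*On explicit rational inputs, a response with mean exactly $t_i(y_{-i})$ can be sampled in expected polynomial time.*

**The learner.** Place the annotators in $N$ slots in uniformly random order, and choose a uniformly random slot $J$. Discard its answer, replace its query by the deployment query, and sample a response with mean $t_J$.

### 4.2 The Construction

We first set aside a *reserve* of queries whose labels are ignored and whose decisions absorb errors. For a list $S$ of vectors, let $Q_S=\sum_{v\in S}vv^\top$. We say that $S$ *dominates* $u$ if $uu^\top\preceq Q_S$. The vectors dominated by $S$ form an ellipsoid.

Given finite sets $D_1,\dots,D_N\subset\mathbb R^k$, the following procedure builds a *layer* $S$, starting from the empty list. Selecting a vector from $D_i$ adds it to $S$ and makes all of $D_i$ unavailable.

- While some available vector lies outside $\operatorname{span}S$, select one farthest from $\operatorname{span}S$.
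- Then, while some available vector is not dominated by $S$, select one such vector.

**Lemma 1.** *The layer dominates every vector that remains available, and $|S|\le k\log_2(2N)$. Both conclusions still hold if some selected vectors are discarded instead of added.*

Take $D_i=\{(a-a')/2:a,a'\in A_{z_i}\}$, and build $M=2^{21}L^2$ layers in succession, never restoring an unavailable set. Let $R$ be the set of indices used. For $l\in R$, write the selected vector as $v_l=(a_l-a'_l)/2$ and put $d_l=(a_l+a'_l)/2$. For $i\notin R$, let $d_i$ be the first listed response. By convexity:
$$\text{every layer dominates }(y-g)/2\text{ whenever } y,g\in K_i\text{ and } i\notin R.\tag{3}$$

Next we correct the predictions in $L$ rounds. Put $p=1/L$ and $\pi_j=(1-p)^j$, so that $\pi_j\ge1/4$ for $j\le L$. The state after $j$ rounds has three parts: a set $I_j$ of unread queries, predictions $g_i^j\in K_i$ for $i\in I_j$, and reserve coefficients $\rho^j\in\mathbb R^R$. Its impact is
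$$X_j=\frac1{\pi_j}\sum_{i\in I_j}g_i^j+\sum_{l\in R}\rho_l^jv_l.\tag{4}$$
Start from $I_0=[N]\setminus R$, $g_i^0=d_i$, and $\rho^0=0$. For $j=0,\dots,L-1$:

1. Put each $i\in I_j$ into a batch $B_j$ independently with probability $p$. Read the labels in $B_j$, and set $I_{j+1}=I_j\setminus B_j$.
2. Set the target
$$X_{j+1}=\frac1{\pi_{j+1}}\sum_{i\in I_{j+1}}g_i^j+\frac12\sum_{l\in R}\rho_l^jv_l+\frac1{p\pi_j}\sum_{i\in B_j}\frac{y_i-g_i^j}{2}.\tag{5}$$
3. Among all $(g^{j+1},\rho^{j+1})$ whose impact (4) equals this target, choose one minimizing $\|\rho^{j+1}\|_\infty$. This is a linear program. Break ties by a fixed rule that does not use unread labels.

Finally, taking expectations over the batches, define
$$t_i=\mathbb E[g_i^L\mid i\in I_L]\quad(i\notin R),\qquad t_l=d_l+\mathbb E[\rho_l^L]\,v_l\quad(l\in R).\tag{6}$$

The factor $1/2$ in (5) is what gives the fast rate. The point halfway between a prediction and the true label can move in both directions along the segment joining them. The room it has is proportional to the residual, and so is the sampling noise. The unread queries can therefore absorb the noise, even though the algorithm does not know their labels. Meanwhile, the bias halves in every round.

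## 5 Strategyproof Alignment with Public Queries

Theorem 1 needs many annotators, each with a private query. We now let any number $N\ge1$ of agents vote on the same training queries. For binary queries, a *voting-by-issues* rule specifies for each $z$ a nondecreasing aggregator $f_z:\{\pm1\}^N\to[-1,1]$. Its impact is $\frac12\mathbb E_z[f_z\alpha_z]$, with $f_z$ evaluated at the votes on $z$.

**Theorem 3.** *Fix a voting-by-issues rule, and let $q$ be supported on binary queries. Suppose all agents see and vote on $m\ge2$ independent queries $T=(\alpha_1,\dots,\alpha_m)$ from $q$. Suppose also that the learner has $m-1$ further independent queries from $q$, which are unlabeled and hidden from the agents.*

*There is a learner, not told $q$ and with no bound claimed on its running time, with the following property. There are weights $w_j(q,T)\in[0,1]$, independent of the votes, such that its expected impact given $T$ is*
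$$\frac1{2m}\sum_{j=1}^m w_j(q,T)\,f_j\,\alpha_j,\qquad\text{and}\qquad \mathbb E_T\Big[\frac1m\sum_j(1-w_j)\Big]=O\Big(\sqrt{k/m}\,\log m\Big).$$
*Here $f_j$ is the aggregate of the votes on query $j$.*

Honest voting maximizes every term of an agent's welfare. It is therefore dominant even for an agent who knows $q$, the whole training set, and all other votes. Under honest voting, each agent's expected welfare is within $O(\sqrt{k/m}\log m)\operatorname{rng}_q(\theta_n)$ of her welfare under the rule itself.

## 6 What Strategyproof Learners Cannot Do

We return to the model of Section 3. The first result shows that the target and the rate in Theorem 1 are essentially forced.

**Theorem 4.** *Consider any strategyproof learner.*

1. *Let $q$ be supported on pairwise nonparallel binary queries with $\|\alpha_z\|\le1$ and $q(z)\le\delta\le1/N$. Then there are a vector $b$ and weights $w_n(z)\ge0$, independent of the strategies, such that*
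$$\Big\|\bar\mu_q(s)-b-\sum_n\mathbb E_z[w_n(z)s_n(z)]\Big\|\le N^2\delta/2.$$
2. *Let $k\ge2$ and $\eta>0$. There are a distribution $q$ on binary queries with $\|\alpha_z-e_1\|\le\eta$, and a preference $\theta\in\{\pm e_1\}$ with $\operatorname{rng}_q(\theta)=1$, such that if all annotators have preference $\theta$ and are honest, then*
$$\theta^\top\big(\psi_q^{\mathrm{RL}}(s)-\bar\mu_q(s)\big)\ge\tfrac1{16}\min\{1,k/N\}.$$

The instance in part 2 is trivial without incentives: the queries are almost identical, and one label reveals whether $\theta$ is $e_1$ or $-e_1$. So the dependence on $k$ is a cost of strategyproofness, and norm or margin assumptions do not remove it. Together with Theorem 1, this shows that for $k\ge2$ and small $\varepsilon$, the number of annotators needed for loss $\varepsilon$ is $k/\varepsilon$ up to logarithmic factors.

The second result explains why our learner does not output a reward model.

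**Theorem 5.** *Let $k\ge2$, and consider a learner that is strategyproof for all distributions on binary queries.*

1. *Suppose it computes a possibly random $\hat\theta\in\mathbb R^k$ from the training data alone. Suppose it then answers either greedily, with ties split evenly, or with Bradley–Terry–Luce probability $1/(1+e^{-\alpha^\top\hat\theta})$. Then, for every such $q$ and every $b\in\mathbb R^k$, the quantity $\mathbb E[\operatorname{sign}(b^\top\hat\theta)]$ is the same under all strategy profiles.*
2. *Suppose instead that, for each training set, its choice probability is continuous in $\alpha$. Then, whenever $q$ is a point mass, its expected impact is the same under all strategy profiles.*

Part 1 covers linear RLHF with any loss, regularizer, or ensemble. Its proof uses rare queries of large norm. Part 2 needs no large queries and also covers nonlinear policies that are continuous in the feature difference.

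## 7 Limitations and Discussion

**Limitations.** The guarantees require utilities to be exactly linear in the learner's features, and training and deployment queries to share a distribution. They hold in expectation over the sample and concern individual deviations, not coalitions. The benchmark is the random-labeler protocol or a voting rule, whose utilitarian welfare can be poor. The learner of Theorem 1 solves linear programs for each deployment query, and its constant is very large and unoptimized. We report no experiments.

**Discussion.** The incentive properties of infinite-data RLHF can be kept exactly at finite sample size, at a statistical cost that is optimal up to logarithms. What must be given up is fitting a continuous policy once and then deploying it everywhere. Two questions remain for public queries: whether Theorem 3 can be achieved in polynomial time, and whether its square-root rate is necessary.

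## Appendix A. Proofs for Section 4

We use two published results.

**Contraction principle** (Ledoux and Talagrand, 1991, proof of Theorem 4.12; Boucheron et al., 2013, Theorem 11.6). Let $\mathcal T\subset\mathbb R^m$ be bounded, let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and let $\epsilon_i$ be independent uniform signs. For convex nondecreasing $F$,
$$\mathbb E\,F\Big(\sup_{x\in\mathcal T}\sum_i\epsilon_i\chi(x_i)\Big)\le\mathbb E\,F\Big(\sup_{x\in\mathcal T}\sum_i\epsilon_ix_i\Big).$$

**Linear Bernoulli factory** (Huber, 2016, Theorem 1). For $G>1$, there is an algorithm that takes independent coins of unknown bias $\beta\le1/(2G)$ and returns a coin of bias exactly $G\beta$. It uses at most $19G$ coins in expectation.

### A.1 Layers and Sampling Noise

*Proof of Lemma 1.* Domination is the stopping condition. For the size bound, let $v_1,\dots,v_r$, with $r\le k$, be the vectors added in the first phase. Let $o_1,\dots,o_r$ be their Gram–Schmidt basis, and let $h_j$ be the distance of $v_j$ from the span of its predecessors.

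Every vector $w$ ever added lies in the span of the $o_j$ and satisfies $|w^\top o_j|\le h_j$. Indeed, either $w$ was available when $v_j$ was selected, or $w$ is one of $v_1,\dots,v_{j-1}$ and is orthogonal to $o_j$.

Restrict $Q_S$ to this span. Its determinant is $\prod_jh_j^2$ after the first phase. By Hadamard's inequality, it never exceeds $N^r\prod_jh_j^2$. An undominated vector $v$ in the span has $v^\top Q_S^{-1}v>1$, so adding it more than doubles the determinant. The second phase therefore adds at most $r\log_2N$ vectors. Discarding selected vectors affects none of these steps. ∎

In the next two lemmas, $u_1,\dots,u_m$, with $m\le N$, are vectors dominated by each of the layers $S_1,\dots,S_M$. Each layer has at most $N$ vectors. The symbol $\sum_v$ runs over all vectors of all layers, with multiplicity. For $\kappa\in(0,1]$, define the seminorm
$$\|\theta\|_\kappa=\kappa\sum_i|u_i^\top\theta|+\sum_v|v^\top\theta|.$$

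**Lemma 2.** *Let the $\xi_i$ be independent, equal to $\pm1$ with probability $r/2$ each and to $0$ otherwise. Let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and put $W=\sup_{\|\theta\|_\kappa\le1}\sum_i\xi_i\chi(u_i^\top\theta)$. Then, for $0\le t\le1$,*
$$\mathbb E\,e^{tMW}\le4MN\,e^{rMt^2/\kappa}.$$

*Proof.* By the contraction principle, applied conditionally on $(|\xi_i|)_i$, it suffices to treat $\chi(a)=a$. Define
$$Y=\sum_i\xi_iu_i,\qquad H_b=\frac\kappa M\sum_iu_iu_i^\top+Q_{S_b},\qquad\Lambda=\max_{b,w}|w^\top H_b^+Y|,$$
where $H_b^+$ is the pseudoinverse and $w$ ranges over $\{u_1,\dots,u_m\}\cup S_b$. Since $Y$ lies in the range of every $H_b$,
$$\theta^\top Y=\frac1M\sum_b\theta^\top H_bH_b^+Y\le\frac\Lambda M\sum_b\Big[\frac\kappa M\sum_i|u_i^\top\theta|+\sum_{v\in S_b}|v^\top\theta|\Big]=\frac\Lambda M\|\theta\|_\kappa.$$
Hence $MW\le\Lambda$.

Fix $b$ and $w$, and put $\gamma_i=w^\top H_b^+u_i$. Both $ww^\top$ and $u_iu_i^\top$ are at most $H_b$ in the semidefinite order. So $w^\top H_b^+w\le1$, and $|\gamma_i|\le1$ by Cauchy–Schwarz. Moreover,
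$$\sum_i\gamma_i^2\le\frac M\kappa\,w^\top H_b^+w\le\frac M\kappa.$$
Using $\cosh x-1\le x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\pm t\sum_i\xi_i\gamma_i}=\prod_i\big(1+r(\cosh(t\gamma_i)-1)\big)\le e^{rMt^2/\kappa}.$$
Sum over the at most $4MN$ choices of $b$, $w$, and sign. ∎

**Lemma 3.** *Let $0<p\le1/2$, and let $B$ contain each $i\in[m]$ independently with probability $p$. With probability at least $1-4MN\exp(-2^{-17}pM)$, there are $x_i\in[0,2]$ and $|\lambda_v|\le1/64$ such that*
$$\frac{1-p}{p}\sum_{i\in B}u_i=\sum_{i\notin B}x_iu_i+\sum_v\lambda_vv.$$

*Proof.* Let $\delta_i$ indicate $i\in B$. Put $\chi(a)=(a+p|a|)/2$ and
$$V=\sup_{\|\theta\|_1\le1}\sum_i(\delta_i-p)\chi(u_i^\top\theta),$$
where $\|\cdot\|_1$ is the seminorm above with $\kappa=1$.

By Jensen's inequality, $\mathbb Ee^{tMV}$ does not decrease when each $p$ in $\delta_i-p$ is replaced by an independent copy of $\delta_i$. The resulting differences satisfy Lemma 2 with $r=2p(1-p)\le2p$. Markov's inequality with $t=2^{-9}$ gives
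$$\Pr[V>p/128]\le4MN\exp\big(2^{-17}pM-2^{-16}pM\big)=4MN\exp(-2^{-17}pM).$$

Suppose $V\le p/128$, and write $a_i=u_i^\top\theta$. By positive homogeneity, for every $\theta$,
$$\sum_i(\delta_i-p)\Big(\frac{a_i}p+|a_i|\Big)\le\frac1{64}\Big(\sum_i|a_i|+\sum_v|v^\top\theta|\Big).$$
Since $p+1/64\le1$, rearranging gives
$$\theta^\top\sum_i\frac{\delta_i-p}{p}\,u_i\le\sum_{i\notin B}|u_i^\top\theta|+\frac1{64}\sum_v|v^\top\theta|.$$
The right side is the support function of the zonotope $\sum_{i\notin B}[-1,1]u_i+\sum_v[-\frac1{64},\frac1{64}]v$. That zonotope therefore contains
$$\sum_i\frac{\delta_i-p}p\,u_i=\frac{1-p}p\sum_{i\in B}u_i-\sum_{i\notin B}u_i.$$
Adding $\sum_{i\notin B}u_i$ proves the claim. ∎

### A.2 The Impact Identity

*Proof of Theorem 2.* By Lemma 1, $|R|\le Mk\log_2(2N)=O(k\log^3N)$. The set $R$ and the points $d_i$ depend only on the queries. Fix an arbitrary label vector $y$. All probabilities below are over the batches.

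*Step 1: Feasibility.* Condition on the first $j$ rounds, and put $u_i=(y_i-g_i^j)/2$ for $i\in I_j$. These vectors are now fixed, and by (3) every layer dominates them.

Each $u_i$ equals $\sum_{v\in S_1}(v^\top Q_{S_1}^+u_i)v$, with coefficients at most 1 in absolute value. One feasible solution therefore keeps $g_i^{j+1}=g_i^j$, halves $\rho^j$, and places the last term of (5) on the first layer. So the linear program is always feasible, and always
$$\|\rho^{j+1}\|_\infty\le\tfrac12\|\rho^j\|_\infty+\frac N{p\pi_j}\le\tfrac12\|\rho^j\|_\infty+4NL.\tag{7}$$
In particular, $\|\rho^L\|_\infty\le8NL$.

Now apply Lemma 3 to $B_j$. Its failure probability is at most $2^{23}L^2Ne^{-16L}$. This is at most $1/(64NL)$, because $N\le2^L$ and $2^{29}L^34^L\le e^{16L}$ for $L\ge2$. On the good event, set
$$g_i^{j+1}=g_i^j+x_iu_i,\qquad\rho_l^{j+1}=\tfrac12\rho_l^j+\lambda_{v_l}/\pi_{j+1}.$$
The point $g_i^{j+1}$ lies on the segment from $g_i^j$ to $y_i$, hence in $K_i$. Dividing the identity of Lemma 3 by $\pi_{j+1}=(1-p)\pi_j$ shows that this state has impact (5). The state uses unread labels, but it serves only to bound the optimum of the linear program. On the good event, that optimum satisfies
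$$\|\rho^{j+1}\|_\infty\le\tfrac12\|\rho^j\|_\infty+\tfrac1{16}.$$
Combining this with (7) gives $\mathbb E\|\rho^{j+1}\|_\infty\le\frac12\mathbb E\|\rho^j\|_\infty+\frac18$, and so
$$\mathbb E\|\rho^L\|_\infty\le\tfrac14.\tag{8}$$
Since $d_l\pm v_l$ are responses to query $l$, we have $t_l\in K_l$ for $l\in R$. For $i\notin R$, convexity gives $t_i\in K_i$.

*Step 2: Leaving one out.* Labels in $R$ are never read. For $i\notin R$, the event $i\in I_L$ depends only on the batch coins of index $i$, and on that event $y_i$ is never read. So each $t_i$ is a function of $y_{-i}$ alone.

*Step 3: Conservation.* Average (5) over $B_j$. Given the first $j$ rounds, the mean of $X_{j+1}$ is
$$\frac1{\pi_j}\sum_{i\in I_j}g_i^j+\frac12\sum_{l\in R}\rho_l^jv_l+\frac1{\pi_j}\sum_{i\in I_j}\frac{y_i-g_i^j}2=\frac12X_j+\frac1{2\pi_j}\sum_{i\in I_j}y_i.$$
Each $i\notin R$ belongs to $I_j$ with probability $\pi_j$. Hence $\mathbb EX_{j+1}=\frac12\mathbb EX_j+\frac12\sum_{i\notin R}y_i$, and
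$$\mathbb EX_L=2^{-L}\sum_{i\notin R}d_i+(1-2^{-L})\sum_{i\notin R}y_i.$$
By (4) and (6), $\sum_it_i=\mathbb EX_L+\sum_{l\in R}d_l$. This is (2).

*Step 4: Exact sampling.* The layers are computed by linear algebra over the listed responses. A run solves $L$ linear programs, whose variables are lotteries and reserve coefficients. Earlier rounds enter only through the right-hand sides. With basic optimal solutions, each round multiplies a common denominator by a number of polynomial length, so a run takes expected polynomial time.

For $i\notin R$, perform one run in which $i$ is never put in a batch, and sample from the lottery with mean $g_i^L$.

For $l\in R$, let $\rho_+$ and $\rho_-$ be the positive and negative parts of $\rho_l^L$. Each run yields a coin of bias $\mathbb E\rho_\pm/(8NL)$. By (8), the Bernoulli factory applies with $G=16NL$, and it yields a coin of bias $2\mathbb E\rho_\pm$ after $O(NL)$ runs in expectation. Choose a uniform sign $\varsigma$ and flip the coin for $\rho_\varsigma$. On heads, output $d_l+\varsigma v_l$. On tails, output one of $d_l\pm v_l$ uniformly. The mean is $d_l+(\mathbb E\rho_+-\mathbb E\rho_-)v_l=t_l$. ∎

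*Proof of Theorem 1.* Consider the experiment in which the annotators are placed in random order and every slot keeps its own query $z_i$ and answer $y_i$. The deployment query has the same law as the query it replaces, and $t_J$ does not use $y_J$. Therefore, by (2),
$$\bar\mu_q(s)=\frac1N\,\mathbb E\sum_it_i(y_{-i})=\frac1N\,\mathbb E\sum_i\big[c_iy_i+(1-c_i)d_i\big].$$
The $c_i$ and $d_i$ are functions of $z_1,\dots,z_N$. Given these queries, the annotator in slot $i$ is uniformly distributed, so $y_i$ has conditional mean $\bar s(z_i)$. This gives (1) with
$$c_q(z)=\frac1N\sum_i\mathbb E[c_i\mid z_i=z],\qquad d_q(z)=\frac{\sum_i\mathbb E[(1-c_i)d_i\mid z_i=z]}{N(1-c_q(z))}.$$
The denominator is positive, and $d_q(z)$ is a convex combination of points of $K_z$. Moreover,
$$\mathbb E_z[1-c_q(z)]\le\frac{\mathbb E|R|}{N}+2^{-L}=O\Big(\frac{k\log^3N}N\Big).$$
By (1), annotator $n$'s strategy affects her welfare only through $\frac1N\mathbb E_z[c_q(z)\,\theta_n^\top s_n(z)]$. Honesty maximizes this pointwise. The running time is that of Theorem 2. ∎

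*Proof of Corollary 1.* By (1), the difference in part 1 equals $\mathbb E_z[(1-c_q(z))\,\theta^\top(d_q(z)-\bar s(z))]$, and both $d_q(z)$ and $\bar s(z)$ lie in $K_z$. For part 2, let $s_n(z)$ be the mean outcome of panel $n$. A panelist with preference $\theta$ affects her welfare only through $\frac1N\mathbb E_z[c_q(z)\,\theta^\top s_n(z)]$. Honesty maximizes each term by assumption. ∎

## Appendix B. Proofs for Section 5

*Proof of Theorem 3.* *The learner.* Insert the deployment query at a uniformly random position $J$ among the unlabeled queries, obtaining $\beta_1,\dots,\beta_m$. These are independent draws from $q$, and they are independent of $J$ and $T$. By a fixed rule, choose $\hat w\in[0,1]^m$ maximizing $\sum_j\hat w_j$ subject to
$$\sum_j\hat w_j|\alpha_j^\top\theta|\le\sum_j|\beta_j^\top\theta|\qquad\text{for all }\theta.\tag{9}$$
The feasible set is compact and contains zero. Comparing support functions shows that, for any votes, there is $t\in[-1,1]^m$ with
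$$\sum_jt_j\beta_j=\sum_j\hat w_jf_j\alpha_j.$$
Choose such a $t$ without reference to $J$, and output the lottery with mean $t_J\beta_J/2$. Averaging over $J$ and the $\beta_j$ gives the stated impact, with $w_j(q,T)=\mathbb E[\hat w_j\mid T]$.

*The loss.* It remains to exhibit a feasible point of (9) with large sum. Put $\kappa=\sqrt{k/m}\,\log_2(2m)$. If $\kappa>1$, the bound is trivial. Otherwise $k\le m$, and we put $M=\lceil64\sqrt{m/k}\rceil\le65\sqrt{m/k}$.

Generate the data from independent draws $a_j,a_j'$ and uniform signs $\epsilon_j$. Let $(\alpha_j,\beta_j)=(a_j,a_j')$ if $\epsilon_j=1$, and swap the two otherwise. Condition on all $a_j$ and $a'_j$.

Build $M$ layers from the pairs $D_j=(a_j,a'_j)$, with one change. When an entry of pair $j$ is selected, reveal $\epsilon_j$, and add the entry only if it is $\beta_j$. Otherwise discard it. Each selection is added with conditional probability $1/2$. By Lemma 1, the expected number of revealed pairs is therefore at most
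$$2Mk\log_2(2m)\le130\kappa m.$$

Condition on this process, and let $I$ be the set of unrevealed pairs. Their signs are still independent and uniform, and every layer dominates both of their entries. Apply Lemma 2 with $N=m$, $r=1$, $\chi=|\cdot|$, and $t=\kappa/4$. Apply it once to $(a_j)_{j\in I}$ with signs $\epsilon_j$, and once to $(a'_j)_{j\in I}$ with signs $-\epsilon_j$. Both suprema are at most $1/2$, except with probability at most
$$8Mm\,e^{-M\kappa/16}\le8Mm\,(2m)^{-4}=O(1/m).$$
On the good event, adding the two bounds gives, for every $\theta$,
$$\sum_{j\in I}\big(|\alpha_j^\top\theta|-|\beta_j^\top\theta|\big)\le\frac\kappa2\sum_{j\in I}\big(|\alpha_j^\top\theta|+|\beta_j^\top\theta|\big)+\sum_v|v^\top\theta|.$$
The layer vectors are $\beta_j$ for distinct indices $j\notin I$. So (9) is satisfied by the weights equal to $(1-\kappa/2)/(1+\kappa/2)\ge1-\kappa$ on $I$ and to zero elsewhere. Hence
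$$\mathbb E\Big[\frac1m\sum_j(1-\hat w_j)\Big]\le131\kappa+O(1/m)=O(\kappa).\qquad∎$$

## Appendix C. Proofs for Section 6

On binary queries, write $s_n(z)=x_{n,z}\alpha_z/2$ with $x_{n,z}\in[-1,1]$. The learner's *signed decision* on $\alpha$ is $+1$ if it selects $\alpha/2$ and $-1$ otherwise.

Given the training queries, the answer signs $y\in\{\pm1\}^N$ have probability $2^{-N}\prod_n(1+x_{n,z_n}y_n)$. Expanding this product gives
$$\bar\mu_q(s)=\sum_{S\subseteq[N]}\ \sum_{(z_n)_{n\in S}}\Gamma_{S,z_S}\prod_{n\in S}q(z_n)\,x_{n,z_n}.\tag{10}$$
Each $\Gamma_{S,z_S}$ is a conditional mean of the output multiplied by a sign, so its norm is at most $\frac12\max_z\|\alpha_z\|$.

The derivative $\partial\bar\mu_q/\partial x_{n,z}$ does not depend on annotator $n$'s own strategy. Strategyproofness makes its inner product with $\theta$ nonnegative whenever $\theta^\top\alpha_z>0$. Therefore, at every strategy profile,
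$$\partial\bar\mu_q/\partial x_{n,z}\in\mathbb R_{\ge0}\,\alpha_z.\tag{11}$$

*Proof of Theorem 4.* By (11), every monomial of (10) that contains $x_{n,z}$ has a coefficient parallel to $\alpha_z$. If the queries are pairwise nonparallel, all monomials involving two different queries vanish.

*Part 1.* Let $b$ be the constant term of (10). By (11) at $x=0$, the linear terms equal $\sum_n\mathbb E_z[w_n(z)s_n(z)]$ for some $w_n(z)\ge0$. The remaining terms have total norm at most
$$\frac12\sum_z\big((1+q(z))^N-1-Nq(z)\big)\le\frac12\sum_zN^2q(z)^2\le\frac{N^2\delta}2,$$
where we used $e^x-1-x\le x^2$ on $[0,1]$.

*Part 2.* Take $\alpha_1=e_1$ and $\alpha_j=e_1+\eta e_j$ for $2\le j\le k$. Give each of $\alpha_2,\dots,\alpha_k$ mass $\gamma=\min\{1/(2N),1/k\}$, and give $\alpha_1$ the rest.

Let $h(z)$ be the expected signed decision on $z$, so that $\bar\mu_q=\frac12\sum_zq(z)h(z)\alpha_z$. The queries are linearly independent, so by the observation above $h(z)$ depends only on $x_{1,z},\dots,x_{N,z}$.

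Let $h^+$ and $h^-$ be its values when everyone honestly reports preference $e_1$ and $-e_1$, respectively. Flipping only the answers to a query $z$ of mass $\gamma$ changes the training data with probability at most $N\gamma\le1/2$. Hence $h^+(z)-h^-(z)\le1$ for these $k-1$ queries. The losses at the two profiles sum to
$$\frac12\sum_zq(z)\big(2-h^+(z)+h^-(z)\big)\ge\frac{(k-1)\gamma}2.$$
One of them is at least $(k-1)\gamma/4\ge\frac1{16}\min\{1,k/N\}$. ∎

*Proof of Theorem 5.* Fix $q$, an annotator $n$, a query $a\in\operatorname{supp}q$, and the others' strategies. It suffices to show that $n$'s answer to $a$ does not affect the quantity in question, since one can then change a strategy profile one coordinate at a time.

Let $P$ project onto $a^\perp$. For $b'$ with $Pb'\ne0$ and $\delta\in(0,1)$, let $q'$ draw $b'$ with probability $\delta$ and draw from $q$ otherwise. Extend the strategies to $b'$ arbitrarily if needed. Let $\Delta(\alpha)\in[-2,2]$ be the change in the expected signed decision on $\alpha$ when annotator $n$, holding query $a$, switches her answer, with the other queries drawn from $q'$.

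By (11), $\mathbb E_{\alpha\sim q'}[\Delta(\alpha)P\alpha]=0$. Therefore
$$\delta\,|\Delta(b')|\,\|Pb'\|\le2\max_{\alpha\in\operatorname{supp}q}\|P\alpha\|.\tag{12}$$
The training data under $q'$ and $q$ can be coupled to agree with probability at least $1-N\delta$.

*Part 1.* Let $G(b)$ be the change in $\mathbb E[\operatorname{sign}(b^\top\hat\theta)]$ caused by the same switch under $q$. If $Pb\ne0$, take $b'=\lambda b$ and $\delta=\lambda^{-1/2}$, and let $\lambda\to\infty$. Then (12) gives $\Delta(\lambda b)\to0$. Under either deployment rule, the mean signed decision on $\lambda b$ given $\hat\theta$ tends to $\operatorname{sign}(b^\top\hat\theta)$. The coupling and bounded convergence give $G(b)=0$.

If $Pb=0$, choose a nonzero $u\perp a$. For every $\hat\theta$,
$$\operatorname{sign}(b^\top\hat\theta)=\lim_{\tau\downarrow0}\tfrac12\Big[\operatorname{sign}\big((b+\tau u)^\top\hat\theta\big)+\operatorname{sign}\big((b-\tau u)^\top\hat\theta\big)\Big].$$
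So $G(b)=0$ in this case too.

*Part 2.* If $q$ is the point mass at $a$, the right side of (12) is zero, so $\Delta(b')=0$ for every $\delta$. Letting $\delta\to0$ shows that, under $q$, the switch does not change the expected decision on any $b'$ that is not parallel to $a$. Letting $b'\to a$ and using continuity gives the same conclusion for $a$ itself. ∎
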